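# Conformal Prediction with Cellwise Outliers: The Limits of Joint Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Detect-then-impute conformal prediction handles a contaminated test feature by masking suspicious cells in both the test and the calibration data. Peng et al. (2025) obtain coverage $1-2\alpha$ by masking points jointly in pairs, and $1-\alpha$ by masking all points jointly. This paper determines what is achievable in between. We ask that a prediction set extend beyond the oracle interval by at most $\lambda$ times the distortion caused by masking $m$ points jointly. Both existing methods have $\lambda=1$. For $\lambda\ge m/(m-1)$, we give a method with coverage $1-\alpha$. For $1\le\lambda<m/(m-1)$, the optimal worst-case miscoverage over *all* methods converges to $\alpha/(1-\gamma_m)$, where $\gamma_m$ is the extremal constant of the Caccetta–Häggkvist problem on short directed cycles. This value is $2\alpha$ for pairs, lies between $1.5\alpha$ and $1.531\alpha$ for triples, and equals $m\alpha/(m-1)$ if and only if the Caccetta–Häggkvist conjecture holds for length $m$. For methods that only count ranks, as the Jackknife+ does, the optimal value is exactly $m^{1/(m-1)}\alpha$. Every lower bound is matched by an explicit method with a finite sample guarantee.

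## 1. Introduction

A prediction is most useful when it comes with a reliable measure of uncertainty. Conformal prediction (Vovk et al., 2005) supplies one for any fitted model: it returns a prediction interval (PI) that covers the test label with probability $1-\alpha$, provided the data are exchangeable. Cellwise outliers (Alqallaf et al., 2009) violate this proviso. Instead of the test feature $X_{n+1}\in\mathbb R^d$, one observes

$$
\tilde X_{n+1,j}=\begin{cases}X_{n+1,j},& j\notin\mathcal O^*,\\ Z_{n+1,j},& j\in\mathcal O^*,\end{cases}\tag{1}
$$

where $\mathcal O^*\subseteq[d]$ is fixed and unknown, and $Z_{n+1}\sim P_Z$ is independent of the clean data.

Peng et al. (2025) flag suspicious cells, impute them, and apply matching masks to the calibration set. Their method JDI-CP compares the test point with one calibration point at a time, after masking every cell flagged in either point. Its coverage is at least $1-2\alpha$. Their variant C-JDI masks every cell flagged anywhere in the sample. It has coverage $1-\alpha$, but it may erase most of the feature. They attribute the factor two to an intrinsic limit of Jackknife+ type methods.

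We ask how far this factor can be reduced by masking $m$ points jointly. The question needs a constraint on size, since the whole real line always covers. We use a constraint that both methods already satisfy. The PI must stay within the interval of the oracle that knows $\mathcal O^*$, enlarged by $\lambda$ times the distortion that joint masks cause (Definition 3.3). Table 1 gives the answer.

**Table 1.** Optimal worst-case miscoverage divided by $\alpha$, as $n\to\infty$. The constant $\kappa_m=1/(1-\gamma_m)$ is defined in Section 3.3, and the two restricted classes in Section 5.2.

| Class of methods | Range of $\lambda$ | Optimal factor | $m=2$ | $m=3$ | Attained by |
|---|---|---|---|---|---|
| All | $1\le\lambda<\frac m{m-1}$ | $\kappa_m$ | $2$ | in $[1.5,\,1.531]$ | U-JDI |
| All | $\lambda\ge\frac m{m-1}$ | $1$ | $1$ | $1$ | A-JDI |
| Comparison | $\lambda\ge1$ | $\kappa_m$ | $2$ | in $[1.5,\,1.531]$ | U-JDI |
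| Counting | $\lambda\ge1$ | $m^{1/(m-1)}$ | $2$ | $\sqrt3$ | M-JDI |

This paper makes three contributions: (1) we construct three methods of order $m$ with distribution-free, finite sample coverage; (2) we prove a matching lower bound for arbitrary methods, which shows that a factor of at least $m/(m-1)$ must be paid either in the miscoverage or in $\lambda$, and which makes the optimal coverage equivalent to the Caccetta–Häggkvist problem; (3) we find the exact limits of Jackknife+ type methods, for which a larger $\lambda$ does not help.

## 2. Related work

**Conformal prediction with masked features.** The model, the assumptions, the oracle and the idea of joining detected masks are taken from Peng et al. (2025). Pairwise masking for missing values appears in Zaffran et al. (2023, 2024), also with a $1-2\alpha$ guarantee. The negative results in these papers concern undetected outliers and mask-conditional coverage. Our lower bounds concern marginal coverage when every outlier is detected.

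**The factor two of the Jackknife+.** Barber et al. (2021) prove the $1-2\alpha$ guarantee by counting "strange" points in a tournament, and our coverage proofs follow their scheme. Their Theorem 2, like an example of Vovk (2015), shows that the factor two is attained by the particular procedure under study. Their jackknife-minmax interval has coverage $1-\alpha$, and the case $m=2$ of our Theorem 4.2 is essentially that result. Gasparin (2026) restores $1-\alpha$ coverage by drawing the level uniformly from roughly $(0,2\alpha)$. That interval is wider than the level-$\alpha$ interval about half the time, even for a perfectly stable model. Our lower bounds apply to whole classes of procedures and to every order $m$.

**Comparisons in larger groups.** The closest work here is Lei and Sudijono (2024), who use leave-two-out comparisons for placebo tests and discuss leave-$r$-out versions. Their main statistic is the fraction of triples in which the test residual is not the largest. To reproduce split conformal prediction at level $\alpha$, it must be thresholded near $2\alpha-\alpha^2$, where their large-sample error bound is $2\alpha+O(\alpha^2)$. We count the triples in which the test residual is the *smallest*, obtain $\sqrt3\,\alpha$, and prove that no counting rule does better. The counting inequality we use is the easy half of the hypertournament version of Landau's theorem (Zhou et al., 2000).

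**Short directed cycles.** To our knowledge, the conjecture of Caccetta and Häggkvist (1978) is open for every cycle length $m\ge3$. An equivalent problem in social choice was found recently (arXiv:2612.20914). We use known partial results on the conjecture and do not improve them. We know of no earlier link between it and predictive inference.

## 3. Problem setup and oracle benchmark

The training set is held fixed, so the model $\hat\mu$, the detector $\mathbf D$ and the imputer $\mathbf I$ are fixed measurable maps. The calibration points have indices $1,\dots,n$, and the test point has index $N=n+1$. The clean pairs $(X_i,Y_i)$, $i\in[N]$, are i.i.d. from $P$.

Throughout, $0<\alpha\le1/2$, $2\le m\le N$ and $k=\lfloor\alpha N\rfloor\ge1$. As in Barber et al. (2021), $\hat q^+_\alpha$ and $\hat q^-_\alpha$ denote the $k$th largest and the $k$th smallest of $n$ numbers.

### 3.1 Detection, imputation and joint masks

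The detector returns a set $\mathbf D(x)\subseteq[d]$ of flagged cells. The vector $\mathbf I(x,\mathcal O)$ keeps the cells outside $\mathcal O$ and fills those in $\mathcal O$ using only the kept cells. Mean imputation fills each masked cell with a constant, its training mean. Put $\hat{\mathcal O}_i=\mathbf D(X_i)$ and $\tilde{\mathcal O}=\mathbf D(\tilde X_N)$. We keep the two assumptions of Peng et al. (2025).

**Assumption 3.1** (Sure detection). $\mathcal O^*\subseteq\tilde{\mathcal O}$ almost surely.

**Assumption 3.2** (Isolated detection). Whether $j\in\mathbf D(x)$ is determined by $x_j$.

An *instance* is a choice of $(d,P,\mathcal O^*,P_Z,\hat\mu,\mathbf D,\mathbf I)$ satisfying both assumptions. A *method* computes a set $\hat C\subseteq\mathbb R$ from the calibration data, $\tilde X_N$, the maps $\hat\mu,\mathbf D,\mathbf I$, and an independent random seed. It is not told $\mathcal O^*$ or $P_Z$. Its *worst-case miscoverage* is the supremum of $\mathbb P\{Y_N\notin\hat C\}$ over all instances.

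Let $\mathcal G$ be the family of $(m-1)$-element subsets of $[n]$, called *groups*. For $G\in\mathcal G$ and $i\in G$, define the joint mask, the test prediction and the calibration residual by

$$
\mathcal O_G=\tilde{\mathcal O}\cup\bigcup_{j\in G}\hat{\mathcal O}_j,\qquad
\hat\mu_G=\hat\mu\big(\mathbf I(\tilde X_N,\mathcal O_G)\big),\qquad
R_i^G=\big|Y_i-\hat\mu\big(\mathbf I(X_i,\mathcal O_G)\big)\big|.\tag{2}
$$

When $m=2$ or $m=N$, each $i$ lies in a single group $G$. The interval $[\hat q^-_\alpha\{\hat\mu_G-R_i^G\}_i,\ \hat q^+_\alpha\{\hat\mu_G+R_i^G\}_i]$ is then JDI-CP or C-JDI, respectively.

### 3.2 Efficiency relative to the oracle

The Baseline oracle of Peng et al. masks exactly $\mathcal O^*$. Its interval is $\hat\mu^0\pm\rho$, where

$$
\hat\mu^0=\hat\mu\big(\mathbf I(\tilde X_N,\mathcal O^*)\big),\qquad R_i^0=\big|Y_i-\hat\mu\big(\mathbf I(X_i,\mathcal O^*)\big)\big|,\qquad \rho=\hat q^+_\alpha\{R_i^0\}_i .
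$$

A joint mask also contains false discoveries. These can shift the test prediction and inflate the calibration residuals. We measure the two effects together by the *distortion*

$$
\eta_m=\max_{G\in\mathcal G}\ \max_{i\in G}\Big\{|\hat\mu_G-\hat\mu^0|+(R_i^G-R_i^0)_+\Big\}.\tag{3}
$$

For example, suppose that $\hat\mu$ is $S$-Lipschitz in $\ell_1$, that mean imputation changes a clean cell by at most $E$, and that a clean point has at most $f$ flagged cells. Then $\eta_m\le 2mSEf$.

**Definition 3.3** (Efficiency). Let $\lambda\ge1$. A method is *$(m,\lambda)$-efficient* if, on every instance, almost surely

$$
\hat C\subseteq\big[\hat\mu^0-\rho-\lambda\eta_m,\ \hat\mu^0+\rho+\lambda\eta_m\big].
$$

By (3), for all $G$ and $i\in G$,

$$
|\hat\mu_G-\hat\mu^0|+R_i^G\le R_i^0+\eta_m.\tag{4}
$$

Hence JDI-CP is $(2,1)$-efficient and C-JDI is $(N,1)$-efficient. The definition restricts only the output of a method. It places no limit on the masks the method evaluates or on its running time.

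### 3.3 The Caccetta–Häggkvist constant

Call a finite digraph *$m$-free* if it has no directed cycle of length at most $m$. Write $\delta^+(H)$ for the minimum outdegree of $H$, and define

$$
\gamma_m=\sup\Big\{\frac{\delta^+(H)}{|V(H)|}:\ H\text{ is }m\text{-free}\Big\},\qquad \kappa_m=\frac1{1-\gamma_m}.
$$

An $m$-free digraph has at most one arc on each pair of vertices, so $\gamma_m\le1/2$. The digraph on $\mathbb Z_{mr+1}$ with arcs from $t$ to $t+1,\dots,t+r$ is $m$-free, so $\gamma_m\ge1/m$. In particular, $\kappa_2=2$.

The Caccetta–Häggkvist conjecture for length $m$ states that no digraph with $\delta^+(H)\ge|V(H)|/m$ is $m$-free. A digraph with $s$ vertices and minimum outdegree $r\ge1$ is known to have a directed cycle of length

- at most $2s/(r+1)$ (Chvátal and Szemerédi, 1983);
- at most $\lceil s/r\rceil+73$ (Shen, 2002);
- at most $3$, if $r\ge0.3465\,s$ (Hladký et al., 2017).

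Therefore

$$
1+\frac1{m-1}\le\kappa_m\le1+\frac2{m-1},\qquad \kappa_m\le1+\frac1{m-74}\quad(m\ge75),\qquad \kappa_3\le1.531 .
$$

Thus $\kappa_m=1+1/m+O(m^{-2})$ unconditionally.

## 4. Higher-order joint detection-imputation

This section builds three intervals from the quantities in (2). Each needs $m\binom n{m-1}$ evaluations of the model.

> **Algorithm 1: Joint detection-imputation of order $m$**
>
> **Input:** calibration set, $\tilde X_N$, $\hat\mu$, $\mathbf D$, $\mathbf I$, level $\alpha$, order $m$.
> 1. Compute $\tilde{\mathcal O}$ and $\hat{\mathcal O}_1,\dots,\hat{\mathcal O}_n$.
> 2. For each $G\in\mathcal G$, compute $\hat\mu_G$ and $\{R_i^G\}_{i\in G}$ by (2).
>
> **Output:** the interval (5), (6) or (7).

### 4.1 Unanimous comparisons

The first method counts a calibration point against a candidate label only if the candidate has the larger residual in every group containing that point:

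$$
\hat C^{\text{U-JDI}}=\Big[\hat q^-_\alpha\Big\{\min_{G\ni i}(\hat\mu_G-R_i^G)\Big\}_i,\ \ \hat q^+_\alpha\Big\{\max_{G\ni i}(\hat\mu_G+R_i^G)\Big\}_i\Big].\tag{5}
$$

This is JDI-CP when $m=2$ and C-JDI when $m=N$.

**Theorem 4.1.** *U-JDI is $(m,1)$-efficient, and on every instance*
$$\mathbb P\{Y_N\in\hat C^{\text{U-JDI}}\}\ge1-\kappa_m\alpha .$$

The proof is in Appendix A.2. Any $m$ points are compared under a common mask, so unanimous comparisons cannot form a short cycle. Triples already give coverage $1-1.531\alpha$.

### 4.2 Anchored comparisons

Long cycles can be ruled out as well, at a small cost in width. Let $\hat\mu_{\max}=\max_G\hat\mu_G$. For an *anchor* $a\le\hat\mu_{\max}$, put

$$
U(a)=\hat q^+_\alpha\Big\{\max_{G\ni i}\big(\max(\hat\mu_G,a)+R_i^G\big)\Big\}_i+\frac{\hat\mu_{\max}-a}{m-1}.
$$

Let $U^+=\inf_{a\le\hat\mu_{\max}}U(a)$. Let $U^-$ be the same quantity computed with every $\hat\mu_G$ replaced by $-\hat\mu_G$. Define

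$$
\hat C^{\text{A-JDI}}=[-U^-,\ U^+].\tag{6}
$$

For $m=2$, the anchor $a=\hat\mu_{\max}$ gives the jackknife-minmax endpoint.

**Theorem 4.2.** *A-JDI is $(m,\frac m{m-1})$-efficient, and on every instance*
$$\mathbb P\{Y_N\in\hat C^{\text{A-JDI}}\}\ge1-\alpha .$$

The proof is in Appendix A.3. Theorem 5.1 shows that the constant $m/(m-1)$ cannot be lowered by any method.

### 4.3 Minimum residuals

The two methods above take maxima over groups. The third takes a single quantile on each side, as JDI-CP does. Let $\underline R^G=\min_{i\in G}R_i^G$ and $K=\binom{k-1}{m-1}+1$, and define

$$
\hat C^{\text{M-JDI}}=\Big[K\text{th smallest of }\{\hat\mu_G-\underline R^G\}_{G},\ \ K\text{th largest of }\{\hat\mu_G+\underline R^G\}_{G}\Big].\tag{7}
$$

For $m=2$ this is again JDI-CP.

**Theorem 4.3.** *M-JDI is $(m,1)$-efficient. If $k\ge m$, then on every instance*
$$\mathbb P\{Y_N\in\hat C^{\text{M-JDI}}\}\ge1-m^{1/(m-1)}\alpha .$$

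The proof is in Appendix A.4. The three coverage proofs use only the symmetry of the residuals. They therefore also apply to clean data when $\hat\mu_G$ and $R_i^G$ come from refitting a symmetric algorithm without the points in $G$. For instance, (7) gives a leave-two-out Jackknife+ with coverage $1-\sqrt3\,\alpha$.

## 5. Coverage limits for efficient methods

### 5.1 Arbitrary methods

A method cannot tell whether a flagged test cell is an outlier or a false discovery. It must be efficient under the first explanation and valid under the second. The next theorem turns any $m$-free digraph into a conflict between these two demands.

**Theorem 5.1.** *Let $1\le\lambda<m/(m-1)$. Let $H$ be an $m$-free digraph with $d$ vertices and minimum outdegree $r$, and let $0<\alpha'<\alpha$. There is an instance, not depending on $n$, with finite support, mean imputation and $\mathcal O^*=\emptyset$, on which every $(m,\lambda)$-efficient method satisfies*

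$$
\mathbb P\{Y_N\notin\hat C\}\ \ge\ \frac{\alpha'}{1-r/d}\ \mathbb P\{\mathrm{Bin}(n,\alpha')\le k-1\}.\tag{8}
$$

*Consequently, the worst-case miscoverage of every such method is at least*

$$
\kappa_m\Big(\alpha-\sqrt{\tfrac{\log n}{n}}-\tfrac2n\Big).\tag{9}
$$

The proof is in Appendix A.5. It remains valid for methods that are told $P$.

For $m=2$, the theorem says that no method with the oracle inequality of JDI-CP can improve on the factor two. This stays true if the slack is multiplied by any $\lambda<2$. For general $m$, Theorems 4.1, 4.2 and 5.1 show that there is no gradual trade-off. The optimal factor stays at $\kappa_m$ until $\lambda$ reaches $m/(m-1)$, and then drops to $1$.

**Corollary 5.2.** *Fix $m\ge2$ and $\alpha\in(0,1/2]$. The following are equivalent.*

1. *For all large $n$, some $(m,1)$-efficient method has coverage at least $1-\frac m{m-1}\alpha$ on every instance.*
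2. *The Caccetta–Häggkvist conjecture holds for length $m$.*

### 5.2 Jackknife+ type methods

A-JDI combines a prediction made under one mask with residuals computed under another. Jackknife+ type methods compare quantities only under a common mask. To make this precise, for $y\in\mathbb R$, $G\in\mathcal G$ and $i\in G$, put

$$
A^+_{G,i}(y)=\mathbb 1\{y\le\hat\mu_G+R_i^G\},\qquad A^-_{G,i}(y)=\mathbb 1\{y\ge\hat\mu_G-R_i^G\},\qquad W_G^\pm(y)=\sum_{i\in G}A^\pm_{G,i}(y).
$$

**Definition 5.3.** A *comparison method* decides whether $y\in\hat C$ by applying a function to the arrays $A^+(y)$, $A^-(y)$ and the seed. The function may depend on $n,m,\alpha$, but not on $y$ or the instance. It is a *counting method* if it uses the arrays only through the multiset of pairs $(W_G^+(y),W_G^-(y))$, $G\in\mathcal G$.

JDI-CP, C-JDI and M-JDI are counting methods, and U-JDI is a comparison method. We do not assume that the decision function is monotone.

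**Theorem 5.4.** *Fix $m\ge2$ and any $\lambda\ge1$.*

1. *The bounds (8) and (9) hold for every $(m,\lambda)$-efficient comparison method.*
2. *Let $0<\beta<m^{1/(m-1)}\alpha$. There is an instance with a linear model, threshold detection and mean imputation on which every sequence of $(m,\lambda)$-efficient counting methods satisfies*
$$\liminf_{n\to\infty}\mathbb P\{Y_N\notin\hat C\}\ge\beta.$$
3. *If $0<\beta<\frac m{m-1}\alpha$, part 2 holds for comparison methods as well.*

The proof is in Appendix A.6. The linear instances show that the loss of coverage does not require an irregular model.

**Corollary 5.5.** *Fix $m,\lambda,\alpha$ and a row of Table 1. The infimum of the worst-case miscoverage over the $(m,\lambda)$-efficient methods in that class converges, as $n\to\infty$, to $\alpha$ times the stated factor.*

Both corollaries are proved in Appendix A.7. At $\lambda=1$, miscoverage $(1+\varepsilon)\alpha$ thus needs joint masks of order $m\sim1/\varepsilon$ as $\varepsilon\to0$. Counting methods need $m\sim\varepsilon^{-1}\log(1/\varepsilon)$.

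## 6. Conclusion

We have characterized the best coverage compatible with the oracle inequality of joint masking. The guarantee of JDI-CP is optimal for pairs. Larger groups improve it, to the factor $m^{1/(m-1)}$ for counting methods and to the Caccetta–Häggkvist factor $\kappa_m$ for arbitrary methods. Nominal coverage becomes possible exactly at $\lambda=m/(m-1)$.

These are worst-case statements about containment in an enlarged oracle interval, and they do not bound expected length. The distortion and the computing cost typically grow with $m$, so the best order in practice is an empirical question that we have not studied. For $m\ge3$, the numerical value of $\kappa_m$ is known only up to the available bounds on $\gamma_m$.

## A. Technical proofs

### A.1 The symmetric residual array

For each $m$-element set $F\subseteq[N]$ and each $t\in F$, define

$$
v_t^F=\Big|Y_t-\hat\mu\Big(\mathbf I\Big(X_t,\ \mathcal O^*\cup\bigcup_{j\in F}\hat{\mathcal O}_j\Big)\Big)\Big|.
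$$

Below, $F$ always denotes such a set.

Assumptions 3.1 and 3.2 give $\tilde{\mathcal O}=\mathcal O^*\cup\hat{\mathcal O}_N$ (Peng et al., 2025, Lemma 3.3). Indeed, every cell in $\mathcal O^*$ is flagged, and the other cells are unchanged. Also, $\mathbf I(\tilde X_N,\mathcal O)=\mathbf I(X_N,\mathcal O)$ whenever $\mathcal O\supseteq\mathcal O^*$. Hence, for $F=G\cup\{N\}$ and $i\in G$,

$$
v_i^F=R_i^G,\qquad v_N^F=|Y_N-\hat\mu_G|.\tag{10}
$$

The law of the array $(v_t^F)$ is invariant under relabeling of $[N]$. Each of the next three proofs defines a set $\mathcal S\subseteq[N]$ of *strange* points from this array, in a way that commutes with relabeling. Therefore

$$
\mathbb P\{N\in\mathcal S\}=\mathbb E|\mathcal S|/N.\tag{11}
$$

In each case we show that miscoverage implies $N\in\mathcal S$, and then bound $s=|\mathcal S|$. We treat the case where $Y_N$ exceeds the upper endpoint. The other case follows by changing the signs of $Y_N$ and of all $\hat\mu_G$.

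### A.2 Proof of Theorem 4.1

By (4), $\max_{G\ni i}(\hat\mu_G+R_i^G)\le\hat\mu^0+R_i^0+\eta_m$ for every $i$. Taking $k$th largest values bounds the upper endpoint by $\hat\mu^0+\rho+\eta_m$. The lower endpoint is symmetric, which proves efficiency.

Draw an arc $t\to i$ if $v_t^F>v_i^F$ for every $F$ containing $t$ and $i$. This digraph is $m$-free. Otherwise some $F$ would contain all vertices of a directed cycle, and $v^F$ would strictly decrease around it.

Call $t$ strange if its outdegree is at least $N-k$. If $Y_N$ exceeds the upper endpoint of (5), then at least $n-k+1=N-k$ indices $i$ satisfy $Y_N-\hat\mu_G>R_i^G$ for every $G\ni i$. By (10), $N$ is strange.

A strange point sends an arc to all but at most $k-1$ of the other points. If $s\ge1$, the subgraph induced on $\mathcal S$ is therefore $m$-free with minimum outdegree at least $s-k$. This gives $s-k\le\gamma_m s$, that is, $s\le\kappa_m k$. Now apply (11) and $k\le\alpha N$. ∎

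### A.3 Proof of Theorem 4.2

Put $\theta=1/(m-1)$.

*Efficiency.* Take $a=\min(\hat\mu^0,\hat\mu_{\max})$. Then $\max(\hat\mu_G,a)\le\hat\mu^0+|\hat\mu_G-\hat\mu^0|$ and $\hat\mu_{\max}-a\le\eta_m$. By (4),
$$U(a)\le\hat\mu^0+\rho+(1+\theta)\eta_m.$$
The lower endpoint is symmetric, and $1+\theta=m/(m-1)$.

*Strange points.* Call $t$ strange if there are real numbers $\ell_t\le b_t$ and a set $\Gamma_t\subseteq[N]\setminus\{t\}$ with $|\Gamma_t|\ge N-k$ such that, for every $F\ni t$,

$$
v_t^F\ge\ell_t,\qquad\text{and}\qquad v_i^F<\min(v_t^F,b_t)-\theta(b_t-\ell_t)\quad\text{for all }i\in\Gamma_t\cap F.\tag{12}
$$

Suppose $Y_N>U^+$, so that $Y_N>U(a)$ for some anchor $a$. Set $b_N=Y_N-a$ and $\ell_N=Y_N-\hat\mu_{\max}$. At least $N-k$ indices $i$ satisfy, for every $G\ni i$,

$$
R_i^G<Y_N-\max(\hat\mu_G,a)-\theta(\hat\mu_{\max}-a)=\min(Y_N-\hat\mu_G,\ b_N)-\theta(b_N-\ell_N).
$$

Since $|Y_N-\hat\mu_G|\ge Y_N-\hat\mu_G\ge\ell_N$, (10) shows that $N$ is strange.

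*Counting.* Fix $(\ell_t,b_t,\Gamma_t)$ for each $t\in\mathcal S$. For $t,i\in\mathcal S$, draw $t\to i$ if $i\in\Gamma_t$. We claim that this digraph is acyclic. By (12), $v^F$ strictly decreases along arcs inside $F$, so there is no cycle of length at most $m$.

Suppose there is a cycle of length $L>m$, and name its vertices $j\in\mathbb Z_L$ in order. Fix $j$ and take $F=\{j,j+1,\dots,j+m-1\}$. Apply (12) along the $m-1$ consecutive arcs in $F$. Bound the minimum by $b_j$ on the first arc, and by the residual on the remaining arcs. This gives

$$
\ell_{j+m-1}\le v^F_{j+m-1}<b_j-\theta\sum_{u=0}^{m-2}(b_{j+u}-\ell_{j+u}).
$$

Summing over $j\in\mathbb Z_L$ and using $\theta(m-1)=1$ yields

$$
\sum_j\ell_j<\sum_jb_j-\sum_j(b_j-\ell_j)=\sum_j\ell_j,
$$

a contradiction.

If $\mathcal S$ is nonempty, it therefore contains a point $t$ with no outgoing arc. All other strange points lie outside $\Gamma_t\cup\{t\}$, so $s-1\le k-1$. Now apply (11). ∎

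### A.4 Proof of Theorem 4.3

At most $k-1$ indices have $R_i^0>\rho$. So all but at most $\binom{k-1}{m-1}=K-1$ groups contain an index with $R_i^0\le\rho$. For those groups, (4) gives $|\hat\mu_G-\hat\mu^0|+\underline R^G\le\rho+\eta_m$. This proves efficiency.

Call $t$ strange if $v_t^F=\min_{i\in F}v_i^F$ for at most $K-1$ of the sets $F\ni t$. If $Y_N$ exceeds the upper endpoint of (7), then $Y_N-\hat\mu_G>\underline R^G$ for all but at most $K-1$ groups. By (10), $N$ is strange.

We show that $s\le m^{1/(m-1)}k$, and we may assume $s\ge k\ge m$. Every $m$-element subset of $\mathcal S$ has a minimizer, so $\binom sm\le s\binom{k-1}{m-1}$. Since $\binom sm=\frac sm\binom{s-1}{m-1}$,

$$
\Big(\frac sk\Big)^{m-1}\le\prod_{j=1}^{m-1}\frac{s-j}{k-j}=\frac{\binom{s-1}{m-1}}{\binom{k-1}{m-1}}\le m .
$$

Now apply (11). ∎

### A.5 Proof of Theorem 5.1

**The distribution.** Identify $V(H)$ with $[d]$ and set $p=\alpha'/(d-r)$. Then $0<p<1/2$ and $dp<\kappa_m\alpha\le1$. Features have coordinates $0,1,\dots,d$, and $e_t$ denotes the $t$th unit vector of $\mathbb R^d$.

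- For each $t\in[d]$, a point has *type* $t$ with probability $p$. Then $X=(t,e_t)$ and $Y=m$.
- Otherwise the point has type $0$. Then $X=0$ and $Y=0$.

Let $\mathbf D(x)=\{j\in[d]:x_j>1/2\}$, so a point of type $t\ne0$ has exactly cell $t$ flagged. Masked cells $j\in[d]$ are filled with their mean $p$. The mask applied to a processed feature $x$ can thus be read off as $B(x)=\{j\in[d]:x_j=p\}$.

**The model.** For each $B\subseteq[d]$ with $1\le|B|\le m$, the induced digraph $H[B]$ is acyclic. Choose a bijection $\pi_B:B\to\{0,\dots,|B|-1\}$ such that $\pi_B(t)<\pi_B(u)$ whenever $t\to u$. Define

$$
\hat\mu(x)=\begin{cases}
\pi_{B(x)}(x_0),& x_0\in B(x)\text{ and }|B(x)|\le m,\\
m,& B(x)=\{t\}\text{ for some }t\text{ with }t\to x_0,\\
0,&\text{otherwise}.
\end{cases}
$$

The cases are disjoint because $H$ has no loops.

Consider $d+1$ instances that share $P,\hat\mu,\mathbf D,\mathbf I$. Instance $0$ has $\mathcal O^*=\emptyset$. Instance $t\in[d]$ has $\mathcal O^*=\{t\}$ and $Z_{N,t}=1$. All of them satisfy Assumptions 3.1 and 3.2.

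A test point of type $t$ is observed as $(t,e_t)$ in both instance $0$ and instance $t$. Let $C_t$ be the output of the method at this feature. It is the same function of the calibration data and the seed in both instances.

**Efficiency in instance $t$.** Let $J_t\subseteq[d]$ be the set of vertices that are not out-neighbors of $t$. Then $t\in J_t$ and $|J_t|\le d-r$. Let $E_t$ be the event that at most $k-1$ calibration points have type in $J_t$. Since $p|J_t|\le\alpha'$,

$$
\mathbb P(E_t)\ge\mathbb P\{\mathrm{Bin}(n,\alpha')\le k-1\}.
$$

Suppose that the test point has type $t$. Then $\hat\mu^0=\pi_{\{t\}}(t)=0$. The oracle residual $R_i^0$ equals $m$ for types in $J_t$ and $0$ for all other types. So $\rho=0$ on $E_t$.

Fix a group $G$. Its joint mask $B$ consists of $t$ and the nonzero types in $G$. Thus $|B|\le m$ and $\hat\mu_G=\pi_B(t)\in[0,m-1]$. Let $i\in G$ have type $u$, and consider its term in (3).

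- If $u=0$, then $R_i^G=0$, and the term is $\pi_B(t)\le m-1$.
- If $u\in J_t$, then $R_i^G=m-\pi_B(u)\le R_i^0$, and the term is again $\pi_B(t)\le m-1$.
- If $t\to u$, the term is $\pi_B(t)+m-\pi_B(u)\le m-1$.

Hence $\eta_m\le m-1$. On $E_t$, the upper limit allowed by Definition 3.3 is at most $\lambda(m-1)<m$. The test point has type $t$ with positive probability, independently of the calibration data and the seed. Efficiency therefore forces $m\notin C_t$ almost surely on $E_t$.

**Coverage in instance $0$.** A test point of type $t$ has label $m$, so

$$
\mathbb P\{Y_N\notin\hat C\}\ge\sum_{t=1}^dp\,\mathbb P\{m\notin C_t\}\ge dp\ \mathbb P\{\mathrm{Bin}(n,\alpha')\le k-1\}.
$$

This is (8).

For (9), take $\alpha'=\alpha-\sqrt{(\log n)/n}-1/n$. The claim is trivial unless $\alpha'>0$. Since $k\ge n\alpha'+\sqrt{n\log n}$, Hoeffding's inequality gives $\mathbb P\{\mathrm{Bin}(n,\alpha')\ge k\}\le n^{-2}$. Taking the supremum of (8) over $H$ gives the lower bound $\kappa_m\alpha'(1-n^{-2})\ge\kappa_m(\alpha'-1/n)$, which is (9). ∎

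*Remark.* The argument tolerates two relaxations of Definition 3.3.

- If containment may fail with probability $\epsilon_n$ on each instance, the right side of (8) decreases by at most $d\epsilon_n$. The limit $\kappa_m\alpha$ is therefore unchanged when $\epsilon_n\to0$.
- If the positive part in (3) is replaced by an absolute value, the theorem still holds at $\lambda=1$. Replace the value $m$ by $2m-1$ in the label and in the second case of $\hat\mu$. Every term of the distortion is then at most $2m-2$.

### A.6 Proof of Theorem 5.4

Call a pair of arrays $(A^+,A^-)$ *dominant* if $A^-\equiv1$ and there is a set $J\subseteq[n]$ with $|J|\le k-1$ such that $A^+_{G,i}=0$ whenever $i\notin J$.

**Lemma A.1.** *An $(m,\lambda)$-efficient comparison method almost surely excludes any label whose pair of arrays is dominant.*

*Proof.* There are finitely many pairs of arrays, so fix one dominant pair and its set $J$. We build an instance on which this pair occurs.

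Let $P$ be uniform on the $n+1$ points $(X,Y)=(0,0)$ and $((i,e_i),\mathbb 1\{i\in J\})$, $i\in[n]$. Take $\mathcal O^*=\emptyset$. Use the detector, the imputer and the map $B(x)$ of Appendix A.5, with $d=n$ and $p=1/N$. Set $\hat\mu(x)=1$ if $B(x)=G$ is a group, $x_0=i\in G\cap J$ and $A^+_{G,i}=0$. Set $\hat\mu(x)=0$ otherwise.

With positive probability, calibration point $i$ has feature $(i,e_i)$ for every $i$, and the test feature is $0$. On this event,

$$
\hat\mu_G=\hat\mu^0=0,\qquad R_i^0=\mathbb 1\{i\in J\},\qquad R_i^G=A^+_{G,i}\le R_i^0 .
$$

Thus $\rho=\eta_m=0$, and efficiency forces $1\notin\hat C$. The arrays of the label $y=1$ are exactly $(A^+,A^-)$. So the decision function rejects this pair for almost every seed. That function is the same on all instances. ∎

**Proof of part 1.** Use instance $0$ of Appendix A.5, with a test point of type $t$ and its true label $y=m$. Since $\hat\mu_G=\pi_B(t)<m$, we have $A^-\equiv1$, and $A^+_{G,i}=0$ when $i$ has type $0$. If $i$ has type $u$ with $t\to u$, then
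$$\hat\mu_G+R_i^G=\pi_B(t)+m-\pi_B(u)<m,$$
so again $A^+_{G,i}=0$. The pair is therefore dominant on $E_t$. By Lemma A.1, $m\notin C_t$ almost surely on $E_t$. The bounds (8) and (9) follow as before.

**The linear instance.** Let $d>m$ be a prime, to be chosen large. Index the coordinates by $\mathbb Z_d$, and write $\langle z\rangle\in\{0,\dots,d-1\}$ for the residue of $z$ modulo $d$. Note that $\beta<2\alpha\le1$ in parts 2 and 3.

With probability $1-\beta$, a point is *regular*, with $X=0$ and $Y=0$. Otherwise it has a uniformly random type $u\in\mathbb Z_d$, and

$$
X_j=\frac{d-1}2-\langle j-u\rangle,\qquad Y=md .
$$

Every cell has mean $0$, which is the imputed value. Let $\hat\mu(x)=\sum_jx_j$, $\mathbf D(x)=\{j:x_j>d/2-1\}$ and $\mathcal O^*=\emptyset$. A point of type $u$ has exactly cell $u$ flagged, and a regular point has none.

The cells of every clean point sum to zero. Under a mask $B$ with $|B|\le m$, the prediction for type $u$ is therefore

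$$
f_B(u)-|B|\,\frac{d-1}2,\qquad\text{where }f_B(u)=\sum_{j\in B}\langle j-u\rangle .
$$

This is less than $md$ in absolute value. The prediction for a regular point is always $0$.

Condition on the test point having type $t$, and take $y=Y_N=md$. Then $A^-\equiv1$. For a group $G$ with joint mask $B$,

$$
A^+_{G,i}=\begin{cases}\mathbb 1\{f_B(u)\le f_B(t)\},& i\text{ has type }u,\\ 0,& i\text{ is regular}.\end{cases}\tag{13}
$$

**Proof of part 2.**

*Step 1: the law of $W_G^+$.* We have $f_B(u)\equiv\sum_{j\in B}j-|B|u\pmod d$. As $d$ is prime and $1\le|B|<d$, the values $f_B(u)$, $u\in B$, are distinct. Also, $f_{B+z}(u+z)=f_B(u)$ for every $z\in\mathbb Z_d$.

Fix $G$, and let $T\sim\mathrm{Bin}(m-1,\beta)$ be the number of its nonregular members. Given $T$, their types are distinct and different from $t$ except with probability at most $m^2/d$. When they are, $B$ is a uniform $(T+1)$-element set containing $t$. By (13), $W_G^+$ then counts the elements $u\in B$ with $f_B(u)<f_B(t)$.

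By translation invariance, the law of this count does not depend on $t$. It is therefore unchanged if $t$ is drawn uniformly from $\mathbb Z_d$. In that case $t$ is uniform in $B$ given $B$. So the count is uniform on $\{0,\dots,T\}$.

Now draw $V\sim\mathrm{Unif}[0,\beta]$ and $V_1,\dots,V_{m-1}\sim\mathrm{Unif}[0,1]$ independently. The number of $V_l$ below $\beta$ has the law of $T$. Given that this number is $T$, the number of $V_l$ below $V$ is also uniform on $\{0,\dots,T\}$. Writing $g_j(v)=\mathbb P\{\mathrm{Bin}(m-1,v)\ge j\}$, we obtain

$$
\mathbb P\{W_G^+\ge j\}\le\mathbb E\,g_j(V)+m^2/d,\qquad j=1,\dots,m-1.
$$

*Step 2: comparison with a binomial law.* The derivative $g_j'(v)$ is a positive multiple of $v^{j-1}(1-v)^{m-1-j}$. So the derivative of $g_j$ with respect to $w=v^{m-1}$ is a positive multiple of $((1-v)/v)^{m-1-j}$, which is nonincreasing. Thus $g_j$ is strictly increasing and concave in $w$. Since $\mathbb EV^{m-1}=\beta^{m-1}/m$, Jensen's inequality gives

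$$
\mathbb E\,g_j(V)\le g_j\big(\beta\,m^{-1/(m-1)}\big)<g_j(\alpha).
$$

Fix $d$ so large that $\mathbb P\{W_G^+\ge j\}<g_j(\alpha)$ for $j=1,\dots,m-1$.

*Step 3: a dominant pair with the same counts.* The fraction of groups with $W_G^+\ge j$ is a bounded U-statistic, so it converges in probability to $\mathbb P\{W_G^+\ge j\}$. Let $J=[k-1]$. Since $(k-1)/n\to\alpha$, the fraction of groups with $|G\cap J|\ge j$ converges to $g_j(\alpha)$. Hence, with probability tending to one,

$$
\#\{G:W_G^+\ge j\}\le\#\{G:|G\cap J|\ge j\}\qquad\text{for all }j .
$$

On this event, sorting the two lists gives a bijection $\sigma$ of $\mathcal G$ with $W^+_{\sigma(G)}\le|G\cap J|$ for every $G$. Form a new array by placing $W^+_{\sigma(G)}$ ones in row $G$, all at indices in $G\cap J$. Together with $A^-\equiv1$, this is a dominant pair with the same multiset of counts as the observed pair.

A counting method treats the two pairs alike, so by Lemma A.1 it excludes $Y_N$. This holds for each of the $d$ types, whose total probability is $\beta$.

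**Proof of part 3.** Let $r=\lfloor(d-1)/m\rfloor$, and let $u=t+z$ with $1\le z\le r$. Each difference $\langle j-u\rangle-\langle j-t\rangle$ equals $-z$ or $d-z$, and it equals $d-z$ for $j=t$. So for every $B\ni t$ with $|B|\le m$,

$$
f_B(u)-f_B(t)\ge d-mz>0 .
$$

By (13), $A^+_{G,i}$ can be nonzero only if $i$ has one of the other $d-r$ types. These types have total probability $\beta(1-r/d)$, which is less than $\alpha$ for large $d$. With probability tending to one, at most $k-1$ calibration points have such a type. The pair is then dominant, and Lemma A.1 excludes $Y_N$. ∎

### A.7 Proofs of Corollaries 5.2 and 5.5

**Corollary 5.2.** By Theorems 4.1 and 5.1, statement 1 holds if and only if $\kappa_m\le m/(m-1)$, that is, $\gamma_m\le1/m$. The conjecture for length $m$ implies this inequality.

Conversely, suppose that $H$ is $m$-free with $s$ vertices and $\delta^+(H)\ge s/m$. Form the standard lexicographic product on $V(H)^2$, in which $(x,y)\to(x',y')$ if $x\to x'$, or if $x=x'$ and $y\to y'$. A directed cycle in the product either stays in one copy of $H$, or projects to a nontrivial closed walk in $H$ that is no longer than the cycle. So the product is $m$-free. Its minimum outdegree is $(s+1)\delta^+(H)>s^2/m$, and hence $\gamma_m>1/m$. ∎

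**Corollary 5.5.** The upper bounds are Theorems 4.1–4.3. The lower bounds in the first, third and fourth rows of Table 1 are Theorems 5.1 and 5.4.

For the second row, take an instance with no outliers, no flagged cells and continuously distributed residuals. Then $\eta_m=0$, so every efficient set lies in the oracle interval. That interval misses $Y_N$ with probability $k/N$, which tends to $\alpha$. ∎
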